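\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\M{\mathsf{M}}
\newcommand\NN{\mathrm{NN}}
\newcommand\eps{\varepsilon}
\newcommand\err{\mathrm{err}}
\newcommand\cN{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\title{Topological complexity of scalar fields with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buchet, Chazal, Dey, Fan, Oudot and Wang approximate the persistence diagram of a Lipschitz function on a $d$-manifold from $n$ samples, provided that $k'>k/2$ of the $k$ nearest neighbors of each point carry a value that is correct up to $\Delta$. We drop the Lipschitz assumption, impose this majority condition throughout the manifold, and ask how much topology it allows.

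We answer up to constant factors, for nets and for random samples, when the margin $w=2k'-k$ is not too small. The largest possible number of bars longer than $L\Delta$ is infinite for $L<2$, of order $\frac nk(k/w)^{2d/(d+1)}$ for $2<L<4$, and of order $\frac nk$ for $L\ge4$. For random samples the density need not be continuous, and the result holds until the count reaches order $n/\log n$. The main step is a sharp bound on the persistent Betti numbers of the $k$-nearest neighbor vote.
\end{abstract}

\section{Introduction}

Suppose that some of the sensors monitoring a region are broken, and that we estimate the field at each location by letting the $k$ closest sensors vote. The vote protects us against outliers, but it also blurs the picture. How many peaks, pits and passes can it still certify?

The setting comes from Buchet et al.~\cite{B15}. A function $f$ on a $d$-manifold $\M$ is observed on a set $P$ of $n$ points. Among the $k$ nearest neighbors of a point $x$, at least $k'>k/2$ report a value within $\Delta$ of $f(x)$, and the others report anything. The median of the $k$ reports is then within $\Delta$ of $f(x)$, so every bar of $f$ longer than $2\Delta$ is detected. The guarantees of~\cite{B15} also assume that $f$ is Lipschitz, although the experiments there include images, for which this assumption is given up. It is natural to ask what the majority condition implies by itself.

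There are two obvious guesses for the number of long bars. Only about $n/k$ neighborhoods are disjoint, which suggests $n/k$. On the other hand, a vote with margin $w=2k'-k$ can be reversed by moving a fraction $w/k$ of the radius of a neighborhood, which suggests $\frac nk(k/w)^d$. For evenly spread samples the truth lies between the two.

\paragraph*{Contributions.}
Let $\cN_L(P)$ be the largest number of bars longer than $L\Delta$ of a continuous field that satisfies the majority condition at every point of $\M$, for some reports on $P$. Our main result, Theorem~\ref{thm:main}, is
\[
\cN_L(P)=\infty\quad(L<2),\qquad
\cN_L(P)\asymp\frac nk\Big(\frac kw\Big)^{\frac{2d}{d+1}}\quad(2<L<4),\qquad
\cN_L(P)\asymp\frac nk\quad(L\ge4).
\]
It holds for every net when $w\gg k^{1-1/d}$, and for random samples when $w$ exceeds $k^{\frac12-\frac1{2d}}$ by a logarithmic factor. We reach it in three steps.
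\begin{enumerate}
\item The distance to the $k$-th neighbor has slope bounded away from $1$, up to a small additive error. Hence the spheres bounding nearby neighborhoods cross transversally.
\item Transversality makes the fine fluctuations of the vote at different places almost orthogonal. This bounds the persistent Betti numbers of the vote (Theorem~\ref{thm:vote}).
\item A superposition of $d$ plane waves, rounded to a two-coloring of $P$, attains the bound.
\end{enumerate}
We also show that the algorithm of~\cite{B15} has the optimal error $\Delta$ under the majority condition alone, if its Rips parameter is small enough (Proposition~\ref{prop:rips}). Finally, samples that are dense but clumped do realize the exponent $d$ (Proposition~\ref{prop:clump}).

\paragraph*{Related work.}
Scalar field analysis with Rips complexes began in~\cite{CGOS}. Its recent extensions to vector-valued fields~\cite{ALLO} and to a single Rips complex~\cite{OW} keep the Lipschitz assumption. Henneuse~\cite{Hen} allows discontinuities, in a model with random additive noise. Roos Hoefgeest and Slot~\cite{RS} study whether a given bar survives the deletion of points, and Edelsbrunner, Kahle and Kanazawa~\cite{EKK} bound persistent Betti numbers of \v Cech complexes. The vote with a margin is Hellman's rule with a reject option~\cite{Hel}. We know of no earlier sharp bound on its topology.

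A Lipschitz function has $O(\delta^{-d})$ bars longer than $\delta$~\cite{CEHM}, which corresponds to the second guess above. The closest work is that of Buhovsky et al.~\cite{BPP}, who obtain $O(\delta^{-d/s})$ for functions in $W^{s,p}$, where $s>d/p$ is an integer. On a flat torus, the average of a bounded function over balls of \emph{fixed} radius lies in $W^{(d+1)/2,2}$. For odd $d$, their theorem therefore gives the upper bound with exponent $2d/(d+1)$ in that idealized situation. It does not apply to the vote, which is piecewise constant and whose radius varies roughly. Indeed, Proposition~\ref{prop:clump} shows that the conclusion can fail. We borrow from~\cite{BPP} the scheme, going back to Yomdin~\cite{Yom}, of approximating by polynomials on cubes.

The exponent $\frac12-\frac1{2d}$ is familiar from geometric discrepancy~\cite{Mat}, and our rounding uses tools from that field~\cite{LSV,MWW}. Controlling thin spherical shells by their distance from tangency is standard in harmonic analysis~\cite{KW}. Replacing a subset of a sample by a bounded density through duality is the idea of the dense model theorem~\cite{RTTV}.

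\section{Preliminaries for Counting Bars}

\paragraph*{Manifold and its sampling.}
Let $\M\subset\R^D$ be a compact connected smooth submanifold without boundary, of dimension $d\ge2$. Let $P\subset\M$ have $n$ points. For $x\in\M$, let $\NN(x)$ be the set of its $k$ nearest neighbors in $P$ for the Euclidean norm, with ties broken in any fixed way. Given an integer $k'$ with $k/2<k'\le k$, put
\[
w=2k'-k,\qquad \gamma=\frac wk,\qquad h=\gamma^{\frac2{d+1}},\qquad r=\Big(\frac kn\Big)^{1/d},\qquad T=\frac nk\,h^{-d}.
\]
We use the rescaled distance $\rho(x,y)=\|x-y\|/r$ and the balls $B(x,t)=\{y\in\M:\rho(x,y)\le t\}$. The $\rho$-distance from $x$ to its $k$-th neighbor is denoted by $\tau(x)$. It is $1$-Lipschitz for $\rho$.

Fix $\theta\in(0,1)$, and let $C_0$ be a large constant depending on $\M$ and $\theta$. We consider two models, and assume $k\le n/C_0$ in both.
\begin{itemize}
\item \emph{Nets.} The set $P$ is a geodesic $\eps$-sample, meaning that each point of $\M$ is at geodesic distance less than $\eps$ from $P$. Its points are pairwise at least $\theta\eps$ apart, and $w\ge C_0k^{1-1/d}$.
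\item \emph{Random samples.} The points of $P$ are independent, with a common measurable density taking values in $[\theta,1/\theta]$, and $w\ge C_0\,k^{\frac{d-1}{2d}}(\log n)^{\frac{d+1}{2d}}$.
\end{itemize}
The last inequality says that $T$ is at most a small multiple of $n/\log n$. \emph{With high probability} means with probability $1-O(n^{-2})$ for random samples, and always for nets. We will use
\begin{equation}\label{eq:param}
w^2=kh\cdot kh^d,\qquad kh^d\le w\le kh,\qquad
kh^d\ge\begin{cases}C_0k^{1/3}&\text{for nets,}\\ C_0\log n&\text{for random samples.}\end{cases}
\end{equation}

\paragraph*{Persistent homology.}
Homology is taken over a field and summed over all degrees, and $\beta(X)=\dim H_*(X)$. For continuous $f:\M\to\R$, the sets $F_\alpha=\{f\le\alpha\}$ form a q-tame filtration. A \emph{bar} is an off-diagonal point of its diagram, possibly of infinite length. We use two facts from~\cite{CDGO}. The number of bars born before $\alpha$ and dying after $\alpha'>\alpha$ is at most the rank of $H_*(F_\alpha)\to H_*(F_{\alpha'})$. The diagrams of two $\Delta$-interleaved q-tame modules are at bottleneck distance at most $\Delta$.

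\paragraph*{Constants.}
A density bound $a\in(0,1)$ is fixed. In the two models it depends only on $\M$ and $\theta$. With $v_d$ the volume of the unit ball, define $t_\pm$ by $v_dt_-^d=a/8$ and $v_dt_+^d=8/a$. We will choose, in this order, a constant $\kappa<1$, a small $b>0$, small upper bounds on $r$ and on a tolerance $\zeta$, and finally $C_0$. The constants in $C$, $c$, $O(\cdot)$ and $\asymp$ depend only on $\M$, $a$ and $\theta$, and also on $L$ when we count bars. The notation $o(1)$ refers to $r\to0$.

\paragraph*{Charts and patches.}
By Nash's theorem~\cite{Nash}, $\M$ is diffeomorphic to a smooth semialgebraic set. We identify the two and fix a finite smooth semialgebraic atlas. Composing with affine maps gives, for each $o\in\M$, a chart $\phi_o:Y=[-8t_+,8t_+]^d\to\M$ such that $\phi_o(0)=o$ and the differential at $0$ is $r$ times an isometry.

The \emph{patches} are the sets $\phi_o([-b,b]^d)$, where $o$ runs through a maximal $b/2$-separated set for $\rho$. They cover $\M$, their number is $\asymp n/k$, and each meets $O(1)$ others. As $r\to0$, the map $(\phi_o-o)/r$ approaches a linear isometry with all derivatives, uniformly in $o$. This gives the following facts in chart coordinates, for $x\neq x'$ in the patch, with constants independent of $b$.
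\begin{itemize}
\item[(C1)] If $\mu$ has density in $[a,1/a]$, then $n\mu=k\,p(y)\,dy$ with $a/2\le p\le2/a$.
\item[(C2)] We have $\rho(x,y)=(1+o(1))|x-y|$, and $\rho(x,y)-|x-y|\to0$ with all derivatives where $|x-y|\ge t_-/16$. So for $t_-/8\le t<t'\le4t_+$, the set $B(x,t)$ is a convex body smoothly close to a Euclidean ball. The shell $B(x,t')\setminus B(x,t)$ has volume $\asymp t'-t$, and so does its part in any cone of apex $x$ and half-angle $\pi/3$.
\item[(C3)] Let $s=|x'-x|$ and $e=(x'-x)/s$. Where $t_-/8\le\rho(x,y)\le4t_+$, the function
\[
v(y)=\frac{\rho(x',y)-\rho(x,y)}s=\int_0^1e\cdot\nabla_x\rho(x+\xi se,y)\,d\xi
\]
has bounded derivatives of each order. It is within $O(b)+o(1)$ of $-e\cdot\frac{y-x}{|y-x|}$ in $C^1$ norm.
\end{itemize}

\paragraph*{Simple sets.}
A compact subset of $\M$ is \emph{simple} if, in some chart $\phi_o$, it is described by $O(1)$ polynomial inequalities of degree $O(1)$. By quantifier elimination, bounded complexity is preserved by projections and changes of chart. Simple sets have $\beta=O(1)$, and finite families of them can be triangulated simultaneously~\cite{BPR}.

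\begin{lemma}\label{lem:glue}
Let $S_1,\dots,S_m$ be simple sets, each meeting $O(1)$ of its predecessors, and let $X_i=S_1\cup\dots\cup S_i$. The filtration $(X_i)$ has $O(m)$ bars. In particular $\beta(X_m)=O(m)$.
\end{lemma}
\begin{proof}
The set $S_i\cap X_{i-1}$ is simple. By excision, $H_*(X_i,X_{i-1})\cong H_*(S_i,S_i\cap X_{i-1})$ has dimension $O(1)$. This dimension bounds the number of bars born at step $i$.
\end{proof}

\section{Sampling Conditions}

\subsection{Functional sampling condition}

Let $\Delta>0$. We call $\tilde f:P\to\R$ a \emph{$(k,k',\Delta)$-functional-sample} of $f:\M\to\R$ if
\begin{equation}\label{eq:F}
\forall x\in\M,\qquad\big|\{q\in\NN(x):|\tilde f(q)-f(x)|\le\Delta\}\big|\ge k'.
\end{equation}
In~\cite{B15} this is required for $x\in P$ only, and the Lipschitz assumption controls $f$ elsewhere. We assume no modulus of continuity, so we require it everywhere.

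Let $\cN_L(P)$ be the supremum of the number of bars longer than $L\Delta$, over all continuous $f$ that have a $(k,k',\Delta)$-functional-sample on $P$. By scaling, it does not depend on $\Delta$.

The \emph{vote} of a subset $A\subseteq P$ defines two regions,
\[
U_A^+=\{x:|A\cap\NN(x)|\ge k'\}\ \subseteq\ U_A^-=\{x:|A\cap\NN(x)|>k-k'\}.
\]
Let $\mathrm{rk}(A)$ be the rank of $H_*(U_A^+)\to H_*(U_A^-)$. It counts features of the majority region that survive any change of fewer than $w/2$ votes in each neighborhood. The following is immediate from~\eqref{eq:F}.

\begin{obs}\label{obs:sandwich}
If \eqref{eq:F} holds and $A=\{q\in P:\tilde f(q)\le\alpha+\Delta\}$, then $F_\alpha\subseteq U_A^+\subseteq U_A^-\subseteq F_{\alpha+2\Delta}$.
\end{obs}

\subsection{Geometric sampling condition}

A \emph{window} is a ball $B(x,t)$ with $x\in\M$ and $t_-/4\le t\le2t_+$. The distance between the windows $B(x,t)$ and $B(x',t')$ is $\rho(x,x')+|t-t'|$.

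\begin{definition}
The sample $P$ is \emph{regular} if $r$ is sufficiently small and some probability measure $\mu$ with density in $[a,1/a]$ satisfies the following two conditions.
\begin{itemize}
\item[\rm(R1)] If $X$ is a window or a difference of two windows, then
\[\tfrac12n\mu(X)-\zeta w\le|P\cap X|\le2n\mu(X)+\zeta w.\]
\item[\rm(R2)] For each $A\subseteq P$ there is a measurable $g:\M\to[0,1]$ such that $|A\cap B|-n\int_Bg\,d\mu$ differs by at most $\zeta w$ between any two windows $B$ at distance at most $h$.
\end{itemize}
\end{definition}

It matters that (R2) only concerns increments. In a random sample, the number of points in a window fluctuates by $\sqrt k$, which may be far larger than $w$. The next statement is proved in Appendix~\ref{app:models}.

\begin{proposition}\label{prop:models}
In both models, $P$ is regular with high probability.
\end{proposition}

\begin{lemma}\label{lem:radius}
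There is $\kappa\in(\frac12,1)$, depending only on $a$ and $d$, such that every regular sample satisfies the following.
\begin{itemize}
\item[\rm(i)] $t_-\le\tau\le t_+$, and at most $\zeta w$ points $q\in P$ have $\rho(x,q)=\tau(x)$.
\item[\rm(ii)] $|\NN(x)\setminus\NN(x')|\le Ck\rho(x,x')+\zeta w$, with $C$ independent of $b$.
\item[\rm(iii)] $|\tau(x)-\tau(x')|\le\kappa|x-x'|+\gamma$ for $x,x'$ in a common patch.
\end{itemize}
\end{lemma}
\begin{proof}
By (R1), (C1) and (C2), the ball $B(x,t_-)$ contains fewer than $k$ sample points and $B(x,t_+)$ contains more than $k$. Applying (R1) to shells of vanishing thickness completes (i).

For (ii) we may assume $\rho(x,x')<t_-/4$. A sample point $q$ with $\rho(x,q)<\tau(x)-2\rho(x,x')$ has $\rho(x',q)<\tau(x')$, so it lies in $\NN(x')$. Thus $\NN(x)\setminus\NN(x')$ lies in a closed shell of thickness $2\rho(x,x')$, and (R1) applies.

For (iii), put $s=|x-x'|$ and $t=\tau(x)$, and suppose that $\tau(x')>t+\kappa s+\gamma$. Since $\tau(x')\le t+(1+o(1))s$, we have $s>\gamma$, that is, $w<ks$. The window $B=B(x,t)$ contains at least $k$ sample points, while $B'=B(x',t+\kappa s)$ contains fewer. Hence $B'\setminus B$ contains fewer sample points than $B\setminus B'$.

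The set $B\setminus B'$ lies in a shell around $x'$ of thickness $(1-\kappa+o(1))s$. By (C3), the set $B'\setminus B$ contains every $y$ with $t<\rho(x,y)\le t+\kappa s$ such that $y-x$ makes an angle at most $\pi/3$ with $x'-x$. Now (R1) and (C2) give
\[
cks-\zeta w\le C(1-\kappa+o(1))ks+\zeta w,
\]
with $c,C$ independent of $\kappa$ and $b$. This is false when $1-\kappa$, $r$ and $\zeta$ are small.
\end{proof}

From now on we write $\kappa_1=(1+\kappa)/2$.

\subsection{Scalar field analysis without a Lipschitz constant}

Condition~\eqref{eq:F} forces some regularity on $f$.

\begin{lemma}\label{lem:osc}
If $P$ is regular and $f$ is continuous and satisfies \eqref{eq:F}, then $\max_Wf-\min_Wf\le4\Delta$ on every patch $W$.
\end{lemma}
\begin{proof}
Otherwise the intermediate value theorem gives $x_1,x_2,x_3\in W$ for which the intervals $[f(x_i)-\Delta,f(x_i)+\Delta]$ are disjoint. Then $\bigcup_i\NN(x_i)$ has at least $3k'>3k/2$ points. By Lemma~\ref{lem:radius}(ii) it has at most $k(1+O(b)+2\zeta)$ points, a contradiction.
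\end{proof}

Let $\hat f(p)$ be the median of $\tilde f$ on $\NN(p)$, and let $P_\alpha=\{p\in P:\hat f(p)\le\alpha\}$. As in~\cite{B15}, $P_\alpha^\delta$ is the union of the open geodesic balls of radius $\delta$ around $P_\alpha$. Their nerve is $\check C_\delta(P_\alpha)$, and $R_\delta(P_\alpha)$ is the clique complex of its $1$-skeleton. Theorem~3.4 of~\cite{B15} has error $2\,\mathrm{Lip}(f)\delta+\Delta$. Under~\eqref{eq:F}, the interleaving argument of~\cite{CGOS} works without the first term.

\begin{proposition}\label{prop:rips}
Let $P$ be a regular geodesic $\eps$-sample, and let $f$ be continuous and satisfy \eqref{eq:F}. If $\eps\le\delta\le c\gamma r$, then the module $I_\alpha=\mathrm{Im}\big(H_*(R_\delta(P_\alpha))\to H_*(R_{2\delta}(P_\alpha))\big)$ is $\Delta$-interleaved with $H_*(F_\alpha)$.
\end{proposition}
\begin{proof}
Let $p\in P$ and $x\in\M$ be at geodesic distance less than $4\delta$. Lemma~\ref{lem:radius}(ii) gives $|\NN(x)\setminus\NN(p)|<w/2$. So more than $k'-w/2=k/2$ neighbors of $p$ have values within $\Delta$ of $f(x)$, and $|\hat f(p)-f(x)|\le\Delta$. It follows that $F_\alpha\subseteq P^\delta_{\alpha+\Delta}$ and $P_\alpha^{4\delta}\subseteq F_{\alpha+\Delta}$.

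Since $r$ is small, $4\delta$ is below the strong convexity radius. The nerve theorem thus identifies the homology of the \v Cech complexes with that of the unions of balls, compatibly with inclusions~\cite[Lemma 3.4]{CO}. Together with $\check C_\delta\subseteq R_\delta\subseteq\check C_{2\delta}\subseteq R_{2\delta}\subseteq\check C_{4\delta}$, this gives natural maps $H_*(F_\alpha)\to I_{\alpha+\Delta}$ and $I_\alpha\to H_*(F_{\alpha+\Delta})$. The composite starting at $H_*(F_\alpha)$ is induced by inclusion. So is the composite starting at $I_\alpha$, because every class of $I_\alpha$ comes from $\check C_{2\delta}(P_\alpha)$ and $P_\alpha^{2\delta}\subseteq F_{\alpha+\Delta}\subseteq P^\delta_{\alpha+2\Delta}\subseteq P^{2\delta}_{\alpha+2\Delta}$.
\end{proof}

For nets the range of $\delta$ is nonempty, since $\eps\asymp rk^{-1/d}\le\gamma r/C_0$. No method has error below $\Delta$, because $\tilde f=0$ is a functional-sample of both constants $\pm\Delta$.

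\section{Topology of the Majority Vote}

In this section $P$ is regular, and we work in the chart of one patch.

\subsection{Integrals over windows}

Let $g:Y\to\R$ be measurable with $|g|\le2/a$. For $x\in[-b,b]^d$ and $t_-/2\le t\le2t_+$, put
\[G(x,t)=\int_{B(x,t)}g(y)\,dy.\]
By (C2), $G$ is $O(1)$-Lipschitz. We show that near the graph of $\tau$ it is, on average, much closer to a polynomial than this suggests.

Let $N=d+1$. Choose $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,N$. Put $\Phi(u)=\int_{-\infty}^u\varphi$ and $\psi(u)=\Phi(2u)-\Phi(u)$. The function $\psi$ is supported in $[-1,1]$, and integration by parts shows that its moments of orders $0,\dots,N-1$ vanish. Hence $\psi=\Psi^{(N)}$ for a smooth $\Psi$ supported in $[-1,1]$.

Let $\lambda_0=4/t_-$, and let $\lambda$ range over $\lambda_0,2\lambda_0,4\lambda_0,\dots$. By telescoping and bounded convergence, $G=G_*+\sum_\lambda G_\lambda$, where
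\[
G_*(x,t)=\int g(y)\,\Phi\big(\lambda_0(t-\rho(x,y))\big)dy,\qquad
G_\lambda(x,t)=\int g(y)\,\psi\big(\lambda(t-\rho(x,y))\big)dy.
\]
Both kernels are constant where $\rho\le t_-/4$, so they are smooth, and $G_*$ has bounded derivatives. A \emph{$\lambda$-shell function at $(x,t)$} is a function
\[
K(y)=\vartheta(y)\,\Psi^{(N+j)}\big(\lambda(t-\rho(x,y))\big),\qquad0\le j\le d,
\]
where $\vartheta$ has $C^N$ norm $O(1)$ on $\{t_-/8\le\rho(x,\cdot)\le4t_+\}$. For a multi-index $\nu$ in $(x,t)$ with $|\nu|\le d$, the chain rule writes $\lambda^{-|\nu|}\partial^\nu G_\lambda(x,t)$ as a sum of $O(1)$ inner products $\langle g,K\rangle$ with such functions.

\begin{lemma}\label{lem:bessel}
Let $K_i$ be $\lambda$-shell functions at points $(x_i,t_i)$. Suppose that, for $i\ne l$,
\[
|x_i-x_l|\ge\frac4{(1-\kappa_1)\lambda}\qquad\text{and}\qquad|t_i-t_l|\le\kappa_1|x_i-x_l|.
\]
Then $\sum_i\langle g,K_i\rangle^2\le C/\lambda$.
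\end{lemma}
\begin{proof}
We bound the Gram matrix of the $K_i$. Its diagonal entries are $O(1/\lambda)$ by (C2). Consider two of the functions, $K$ at $(x,t)$ and $K'$ at $(x',t')$. Let $u(y)=\rho(x,y)$, and let $s,e,v$ be as in (C3), so that $\rho(x',y)=u+sv$. The product $KK'$ is supported in
\[
X=\{y:|t-u|\le1/\lambda,\ |t'-u-sv|\le1/\lambda\},
\]
which has volume $O(1/\lambda)$. On $X$ we have $|v|\le\kappa_1+2/(\lambda s)\le(1+\kappa_1)/2$.

Write $\omega=(y-x)/|y-x|$. By (C3), $|e\cdot\omega|$ is bounded away from $1$ on $X$, once $b$ and $r$ are small. Up to errors $O(b)+o(1)$,
\[
\nabla u=\omega,\qquad\nabla v=-\frac{e-(e\cdot\omega)\omega}{|y-x|}.
\]
So the component $\nabla^\perp v$ of $\nabla v$ orthogonal to $\nabla u$ has length at least $c$ near $X$. There the vector field $V=\nabla^\perp v/|\nabla^\perp v|^2$ has bounded derivatives, and satisfies $Vu=0$ and $Vv=1$. Therefore
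\[
KK'=(-\lambda s)^{-N}\vartheta\vartheta'\,V^N\Pi,\qquad\text{where }\ 
\Pi=\Psi^{(N+j)}\big(\lambda(t-u)\big)\,\Psi^{(j')}\big(\lambda(t'-u-sv)\big).
\]
The function $\Pi$ is smooth, bounded and supported in $X$. Integrating by parts $N$ times gives
\[|\langle K,K'\rangle|\le C\lambda^{-1}(\lambda s)^{-d-1}.\]
The points $\lambda x_i$ are $1$-separated in $\R^d$, so each row of the Gram matrix has absolute sum $O(1/\lambda)$. Its operator norm is thus $O(1/\lambda)$, and $\sum_i\langle g,K_i\rangle^2\le C\lambda^{-1}\|g\|_2^2\le C/\lambda$.
\end{proof}

Let $Q$ be a closed dyadic subcube of $[-b,b]^d$, with side $\eta$ and center $x_Q$. The box
\[\hat Q=Q\times[\tau(x_Q)-d\eta,\ \tau(x_Q)+d\eta]\]
contains the graph of $\tau$ over $Q$. Let $\err(Q)$ be the uniform distance on $\hat Q$ from $G$ to the polynomials in $(x,t)$ of degree less than $d$. Since $G$ is Lipschitz, there is $c_1>0$ such that $\err(Q)\le\gamma/8$ whenever $\eta<c_1\gamma$.

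\begin{lemma}\label{lem:poly}
For $\eta\ge c_1\gamma$, the dyadic cubes of side $\eta$ satisfy $\sum_Q\err(Q)^2\le C\eta$.
\end{lemma}
\begin{proof}
If $(x,t)\in\hat Q$ and $(x',t')\in\hat Q'$, Lemma~\ref{lem:radius}(iii) gives $|t-t'|\le\kappa|x-x'|+C\eta$. Fix $\lambda$, and group the cubes by the residues of their grid coordinates modulo $m=\lceil C'\max(1,(\lambda\eta)^{-1})\rceil$. If $C'$ is large, any choice of one point in each box of a group satisfies the hypotheses of Lemma~\ref{lem:bessel}. Summing over the $m^d$ groups gives
\[
\sum_Q\sup_{\hat Q}\big|\lambda^{-|\nu|}\partial^\nu G_\lambda\big|^2\le C\lambda^{-1}\max\big(1,(\lambda\eta)^{-d}\big)\qquad(|\nu|\le d).
\]
On each box, approximate $G_*$ and the $G_\lambda$ with $\lambda\le1/\eta$ by their Taylor polynomials of degree $d-1$. Approximate the other $G_\lambda$ by zero. Minkowski's inequality yields
\[
\Big(\sum_Q\err(Q)^2\Big)^{1/2}\le C\eta^{d/2}+C\sum_{\lambda\le1/\eta}(\lambda\eta)^{d/2}\lambda^{-1/2}+C\sum_{\lambda>1/\eta}\lambda^{-1/2}.
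\]
Both sums are geometric, and since $d\ge2$ each of the three terms is $O(\eta^{1/2})$.
\end{proof}

\subsection{Persistent Betti numbers of the vote}

We do not approximate the rough function $\tau$ by polynomials. Instead we eliminate it, using the fact that both sides gain votes as the radius grows.

\begin{proposition}\label{prop:local}
For every $A\subseteq P$, each patch can be divided into $O(h^{-d})$ dyadic cubes $Q$ with disjoint interiors, each containing a simple set $S_Q$ such that $U_A^+\cap Q\subseteq S_Q\subseteq U_A^-$.
\end{proposition}
\begin{proof}
Let $n_1(x,t)$ and $n_2(x,t)$ count the points of $A$ and of $P\setminus A$ in $B(x,t)$. By (R2) and (C1), there are functions $G_1,G_2$ of the form above such that $n_i-kG_i$ varies by at most $\zeta w$ on every box $\hat Q$ with $\eta\le h/(4d)$.

Start with the largest dyadic cubes of side at most $h/(4d)$. There are $O(h^{-d})$ of them. Subdivide a cube whenever $\err(Q)>\gamma/8$ for $G_1$ or for $G_2$. No cube of side below $c_1\gamma$ is subdivided. By Lemma~\ref{lem:poly}, at most $C\eta/\gamma^2$ cubes of side $\eta$ are subdivided. Summing over dyadic $\eta\le h$ gives $O(h/\gamma^2)=O(h^{-d})$ subdivisions.

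For each final cube we obtain polynomials $\pi_1,\pi_2$ of degree less than $d$ with $|n_i-\pi_i|\le w/8+\zeta w\le w/4$ on $\hat Q$. Define the simple set
\[
S_Q=\big\{x\in Q:\ \pi_1(x,t)\ge k/2\ge\pi_2(x,t)\text{ for some $t$ with }(x,t)\in\hat Q\big\}.
\]
Let $x\in U_A^+\cap Q$. At $t=\tau(x)$ we have $n_1\ge(k+w)/2$ and, by Lemma~\ref{lem:radius}(i), $n_2\le(k-w)/2+\zeta w$. So $x\in S_Q$.

Now let $x\in Q\setminus U_A^-$. For $t<\tau(x)$ we have $n_1\le(k-w)/2$, so $\pi_1<k/2$. For $t\ge\tau(x)$ we have $n_2\ge(k+w)/2$, so $\pi_2>k/2$. Hence $x\notin S_Q$.
\end{proof}

\begin{theorem}\label{thm:vote}
If $P$ is regular, then $\mathrm{rk}(A)\le CT$ for every $A\subseteq P$.
\end{theorem}
\begin{proof}
List the $O(T)$ cubes of all patches by decreasing side. A cube of side $\eta$ meets $O(1)$ patches. In each of them it meets $O(1)$ cubes of side at least $\eta$, because those cubes have disjoint interiors. Lemma~\ref{lem:glue} gives $\beta(\bigcup S_Q)=O(T)$, and $U_A^+\subseteq\bigcup S_Q\subseteq U_A^-$.
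\end{proof}

\section{Number of Bars under Functional Noise}

\subsection{Fields with many bars}

We begin with the easy lower bound.

\begin{lemma}\label{lem:easy}
If $P$ is regular, then $\cN_L(P)\ge cn/k$ for all $L\ge2$, and $\mathrm{rk}(A)\ge cn/k$ for some $A\subseteq P$.
\end{lemma}
\begin{proof}
Let $Z\subset\M$ be a maximal $5Lt_+$-separated set for $\rho$, so that $|Z|\ge cn/k$. Put $f(x)=\Delta\min(2L,\rho(x,Z)/t_+)$ and $\tilde f=f|_P$. Then \eqref{eq:F} holds because $\tau\le t_+$. The points of $Z$ lie in distinct components of $F_\alpha$ for $0\le\alpha<2L\Delta$. This proves the first claim. The second follows from Observation~\ref{obs:sandwich} with $L=2$ and $\alpha=0$.
\end{proof}

To do better, we design a function on $Y$ and convert it into votes. The conversion is proved in Appendix~\ref{app:color}.

\begin{lemma}\label{lem:color}
Fix, independently of $P$, some patches whose charts have disjoint images, and a measurable $g:Y\to[-1,1]$. In both models there is $k_1\asymp k$, independent of $g$, with the following property. With high probability, some $\chi:P\to\{-1,1\}$ satisfies
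\[
\Big|\sum_{q\in P\cap B}\chi(q)-k_1\int_Bg(y)\,dy\Big|\le\frac w2
\]
for every window $B$ centered in one of these patches.
\end{lemma}

We also need a classical formula. Let $B$ be a smooth convex body with positive curvature, and let $\omega$ be a unit vector. Let $\mathcal K$ be the Gauss curvature at the point where $\omega\cdot y$ attains its maximum $s$ on $B$. Let $\vartheta$ be smooth, equal to $1$ near that point and to $0$ near the point where the minimum is attained. Then, as $\lambda\to\infty$,
\begin{equation}\label{eq:phase}
\int_B\vartheta(y)e^{i\lambda\omega\cdot y}dy=(2\pi)^{\frac{d-1}2}\mathcal K^{-\frac12}\lambda^{-\frac{d+1}2}e^{i\lambda s-i\pi(d+1)/4}+O\big(\lambda^{-\frac{d+3}2}\big).
\end{equation}
This follows from the divergence theorem and stationary phase on $\partial B$~\cite[\S7.7]{Hor}. It is uniform over families with bounded derivatives and with curvature bounded below.

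\begin{proposition}\label{prop:lower}
In both models, with high probability, $\cN_L(P)\ge cT$ for all $L<4$, and $\mathrm{rk}(A)\ge cT$ for some $A\subseteq P$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:models} we may assume that $P$ is regular. By Lemma~\ref{lem:easy} we may assume that $\gamma$ is below a small constant.

\emph{The waves.} Let $u_1,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^{d-1}$, and put $\omega_i=(\sqrt{1-\kappa_1^2}\,u_i,\kappa_1)$. The matrix $\Lambda$ with rows $\omega_i$ is invertible, and $\Lambda e_d=\kappa_1(1,\dots,1)$. Let $\vartheta$ be smooth, equal to $1$ for $y_d\ge t_-/4$ and to $0$ for $y_d\le-t_-/4$. Let $g_0$ be a bounded radial function whose integral over $\{|y|\le t\}$ is $t^{(d-1)/2}$ for all $t\ge t_-$. For $\lambda\ge1$, define
\[
g(y)=(2\pi)^{-\frac{d-1}2}\vartheta(y)\sum_{i=1}^d\cos\Big(\lambda\omega_i\cdot y+\frac{\pi(d+1)}4\Big)+(d-1)\lambda^{-\frac{d+1}2}g_0(y).
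\]
Let $x$ be in a patch and $t\in[t_-,t_+]$. By (C2), the maximum of $\omega_i\cdot y$ on $B(x,t)$ is $s_i(x,t)=\omega_i\cdot x+t+o(1)$, and $\mathcal K^{-1/2}=t^{(d-1)/2}+o(1)$. The integral of $g_0$ over $B(x,t)$ is $t^{(d-1)/2}+O(b)+o(1)$. For $b,r$ small and $\lambda$ large, \eqref{eq:phase} therefore gives
\begin{equation}\label{eq:wave}
\Big|\,\lambda^{\frac{d+1}2}t^{-\frac{d-1}2}\int_{B(x,t)}g\ -\ \Big(d-1+\sum_{i=1}^d\cos\lambda s_i(x,t)\Big)\Big|\le\frac12.
\end{equation}
The function $z\mapsto d-1+\sum_i\cos\lambda z_i$ equals $-1$ at the center of each cell of the grid $(2\pi/\lambda)\Z^d$. It is at least $1$ on the boundary of each cell.

\emph{The wells.} Consider the continuous map $\Theta(x)=(s_i(x,\tau(x)))_{i\le d}$ on the ball $\{|x|\le b\}$. We have
\[
\Lambda^{-1}\big(\Theta(x)-\Theta(0)\big)=x+\Xi(x),\qquad\Xi(x)=\frac{\tau(x)-\tau(0)}{\kappa_1}\,e_d+o(1).
\]
Put $\sigma=(1-\kappa/\kappa_1)/4$. By Lemma~\ref{lem:radius}(iii), $|\Xi|\le(1-2\sigma)b$ when $\gamma$ and $r$ are small. For $|z|\le\sigma b$, the map $x\mapsto z-\Xi(x)$ sends the ball into $\{|x|\le(1-\sigma)b\}$, and it has a fixed point by Brouwer's theorem. So $\Theta$ attains every point of the ellipsoid $\Theta(0)+\Lambda\{|z|\le\sigma b\}$, and does so only where $|x|\le(1-\sigma)b$.

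For large $\lambda$ this ellipsoid contains at least $c\lambda^d$ grid cells. Call the preimages of their interiors \emph{wells}. The wells are disjoint open sets. Each contains a point, its \emph{bottom}, that is mapped to the center of the cell. Its boundary is mapped into the boundary of the cell.

\emph{The votes.} Select $cn/k$ patches whose charts have disjoint images. Apply Lemma~\ref{lem:color} to $g/C$, where $C$ bounds $|g|$ for all $\lambda\ge1$. By Lemma~\ref{lem:radius}(i), on each selected patch the sum $\Sigma(x)=\sum_{q\in\NN(x)}\chi(q)$ is within $w$ of the continuous function
\[\Gamma(x)=\frac{k_1}C\int_{B(x,\tau(x))}g.\]
We take $\lambda=c_2/h$, so that $k\lambda^{-(d+1)/2}=c_2^{-(d+1)/2}w$. For a small constant $c_2$, \eqref{eq:wave} gives $\Gamma\le-3w$ at the bottom of each well and $\Gamma\ge3w$ on its boundary. Once $c_2$ is fixed, $\lambda$ is as large as we need because $\gamma$ is small. There are at least $cT$ wells in total.

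\emph{The field.} Let $J$ be the odd continuous function that is $0$ on $[0,2]$, linear on $[2,3]$ and $1$ on $[3,\infty)$. On each selected patch, let $f$ be $2\Delta J(\Gamma/w)$ times a continuous $[0,1]$-valued cutoff that is $1$ for $|x|\le(1-\sigma)b$ and $0$ for $|x|\ge b$. Put $f=0$ elsewhere, and $\tilde f=\Delta\chi$.

If $f(x)=0$, all values of $\tilde f$ are within $\Delta$ of $f(x)$. If $0<f(x)\le2\Delta$, then $\Sigma(x)\ge w$, so at least $k'$ neighbors have the value $\Delta$. The case $f(x)<0$ is symmetric. Hence \eqref{eq:F} holds.

We have $f=-2\Delta$ at the bottom of each well and $f=2\Delta$ on its boundary. So $f$ has at least $cT$ bars of length at least $4\Delta$ in degree $0$. For $A=\{\chi=-1\}$, the bottoms lie in $U_A^+$ and in distinct components of $U_A^-$.
\end{proof}

\subsection{The three regimes}

\begin{theorem}\label{thm:main}
Let $\M\subset\R^D$ be a compact connected smooth manifold without boundary, of dimension $d\ge2$. Let $k\le n/C_0$ and $w=2k'-k$. Let $P$ be a net with $w\ge C_0k^{1-1/d}$, or a random sample with $w\ge C_0k^{\frac{d-1}{2d}}(\log n)^{\frac{d+1}{2d}}$. Then, with high probability,
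\begin{itemize}
\item[\rm(i)] $\cN_L(P)=\infty$ for $L<2$;
\item[\rm(ii)] $\displaystyle\cN_L(P)\asymp\max_{A\subseteq P}\mathrm{rk}(A)\asymp\frac nk\Big(\frac kw\Big)^{\frac{2d}{d+1}}$ for $2<L<4$;
\item[\rm(iii)] $\cN_L(P)\asymp n/k$ for $L\ge4$.
\end{itemize}
The implied constants depend only on $\M$, $\theta$ and $L$.
\end{theorem}
\begin{proof}
The zero function is a functional-sample of every $f$ with $|f|\le\Delta$, which proves (i). The lower bounds are Lemma~\ref{lem:easy} and Proposition~\ref{prop:lower}, and Theorem~\ref{thm:vote} bounds $\mathrm{rk}(A)$. It remains to bound the number of long bars of a continuous $f$ satisfying \eqref{eq:F} on a regular sample.

For (iii), let $f_-(x)$ be the least of the numbers $\min_Wf$ over the patches $W\ni x$. Its sublevel sets are obtained by adding patches one after another, so it has $O(n/k)$ bars by Lemma~\ref{lem:glue}. By Lemma~\ref{lem:osc}, $\|f-(f_-+2\Delta)\|_\infty\le2\Delta$. A bar longer than $4\Delta$ is farther than $2\Delta$ from the diagonal. By stability, $f$ has $O(n/k)$ such bars.

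For (ii), there are $\beta(\M)$ infinite bars. Every finite bar longer than $L\Delta$ contains $[\alpha,\alpha+2\Delta]$ in its interior for some $\alpha\in(L-2)\Delta\Z$ with $\min f<\alpha<\max f$. Fix such an $\alpha$. Call a patch \emph{low} if it lies in $F_\alpha$, and \emph{active} if it meets both $F_\alpha$ and its complement. Since $\M$ is connected, the number $m_\alpha$ of active patches is at least $1$.

Apply Proposition~\ref{prop:local} to the active patches, with $A=\{\tilde f\le\alpha+\Delta\}$. Let $S$ be the union of the resulting sets $S_Q$ and of all low patches. By Observation~\ref{obs:sandwich},
\[F_\alpha\subseteq S\subseteq F_{\alpha+2\Delta}.\]
Let $X$ be the union of the patches that are not low, so that $S\cup X=\M$. The set $S\cap X$ is the union of the intersections $W\cap W'$ with $W$ low and $W'$ active, and of the sets $S_Q$. List the intersections first, then the sets $S_Q$ by decreasing side of $Q$. Lemma~\ref{lem:glue} and the Mayer--Vietoris sequence give
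\[
\beta(S)\le\beta(S\cap X)+\beta(\M)\le Cm_\alpha h^{-d}.
\]
This bounds the number of bars assigned to $\alpha$. By Lemma~\ref{lem:osc}, each patch is active for at most $1+4/(L-2)$ of the levels. Hence $\sum_\alpha m_\alpha=O(n/k)$, and the total is $O(T)$.
\end{proof}

\subsection{Samples that are only dense}

In~\cite{B15} the sample only needs to be dense. This is not enough for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:clump}
Let $k\ge Cw$. For every $\eps>0$ there are geodesic $\eps$-samples $P$, with $n$ arbitrarily large, such that $\cN_L(P)\ge c\frac nk(k/w)^d$ for all $L<4$.
\end{proposition}
\begin{proof}
Let $m=\lfloor k/(4d)\rfloor$, and let $\sigma\ll m^{-2}$ be positive. Form a cluster in $\R^d$ from $k-2dm$ core points within distance $1/2$ of the origin and the $2d$ needles $\{\pm(1+j\sigma)e_i:1\le j\le2m\}$. It has between $k$ and $2k$ points. Let $x=\sigma\xi$ with $\|\xi\|_\infty\le m/2$. Its distance to $\pm(1+j\sigma)e_i$ is $1+\sigma(j\mp\xi_i)+O(\sigma^2m^2)$. So $\NN(x)$ consists of the core and the first $m\pm\xi_i+O(1)$ points of each needle.

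Let $\ell$ be a large constant integer multiple of $w$. Color each negative needle alternately. Color each positive needle in alternating runs of length $\ell$, starting with $+1$. Give the core total color $-\ell/2+O(1)$. The sum of the colors on $\NN(x)$ is then within $O(1)\le\ell/6$ of
\[\Gamma(x)=\sum_{i=1}^d\mathrm{dist}(m+\xi_i,2\ell\Z)-\frac\ell2.\]
There are at least $c(k/w)^d$ disjoint open cubes with $\Gamma=-\ell/2$ at the center and $\Gamma\ge\ell/2$ on the boundary.

Replace each point of a finite $\eps/2$-sample of $\M$ by a copy of this cluster, using the exponential map. If the copies are small enough, the same estimates hold on $\M$. The last step in the proof of Proposition~\ref{prop:lower}, with $J(6\Gamma/\ell)$ in place of $J(\Gamma/w)$, produces the field.
\end{proof}

We have not determined $\cN_L(P)$ at the single value $L=2$, nor for margins below the thresholds of Theorem~\ref{thm:main}.

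\appendix

\section{Relations between the geometric sampling condition and the two models}\label{app:models}

We prove Proposition~\ref{prop:models}. In both models $r$ is small because $k\le n/C_0$.

\paragraph*{Nets.}
Partition $\M$ into the geodesic Voronoi cells of $P$. Each has volume $\asymp\eps^d\asymp1/n$ and $\rho$-diameter $O(k^{-1/d})$. Let $\mu$ spread mass $1/n$ uniformly on each cell. Its density is bounded above and below. By (C2), the boundary of a window cuts $O(k^{1-1/d})=O(w/C_0)$ cells. This proves (R1). It also proves (R2), with $g$ the indicator of the union of the cells of $A$.

\paragraph*{Random samples.}
Let $\mu$ be the sampling measure. Windows and their differences have VC dimension bounded in terms of $D$. By the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem 5.1]{BBL}, with high probability all these sets $X$ satisfy
\begin{equation}\label{eq:vc}
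\tfrac12n\mu(X)-C\log n\le|P\cap X|\le2n\mu(X)+C\log n.
\end{equation}
Since $\log n\le w/C_0$ by \eqref{eq:param}, this gives (R1).

Two windows at distance $s$ satisfy $n\mu(B\triangle B')\le Cks$. Fix a family $\mathcal B$ of $n^{O(1)}$ windows such that every window is within distance $1/k$ of a member. By \eqref{eq:vc}, passing to that member changes only $O(\log n)$ sample points and $O(1)$ of $n\mu$-measure.

Let $K_1,\dots,K_m$ be the functions $1_B-1_{B'}$ with $B,B'\in\mathcal B$ at distance at most $3h$. Then $m=n^{O(1)}$, $|K_i|\le1$, and $n\int K_i^2d\mu\le v:=Ckh$, where $v\ge\log n$. For $z\in\R^m$, let $K_z^+$ be the positive part of $\sum_iz_iK_i$, and put
\[
Z=\sup_{\|z\|_1\le1}\Big|\sum_{q\in P}K_z^+(q)-n\int K_z^+d\mu\Big|.
\]
Let $\epsilon_q$ be independent uniform signs. We use symmetrization and the contraction principle~\cite[Lemma 6.3 and Theorem 4.12]{LT}. Inside the expectation of a convex increasing function, the first introduces the signs at the cost of a factor $2$. The second removes a $1$-Lipschitz function vanishing at $0$, here the positive part, at the cost of another factor $2$. The remaining supremum is attained at a vertex of the $\ell_1$ ball. So for $0<4\xi\le1$,
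\[
\E e^{\xi Z}\le\E\exp\Big(4\xi\max_i\Big|\sum_{q\in P}\epsilon_qK_i(q)\Big|\Big)\le2\sum_i\Big(\int\cosh(4\xi K_i)\,d\mu\Big)^n\le2m\,e^{16\xi^2v}.
\]
Take $4\xi=\sqrt{(\log n)/v}$. Markov's inequality gives $Z\le C\sqrt{kh\log n}$ with high probability.

Now let $A\subseteq P$ be arbitrary. The vectors $(n\int gK_i\,d\mu)_{i\le m}$ with $0\le g\le1$ form a convex set whose support function is $z\mapsto n\int K_z^+d\mu$. By convex separation, the $\ell_\infty$ distance from $(\sum_{q\in A}K_i(q))_{i\le m}$ to this set is
\[
\sup_{\|z\|_1\le1}\Big(\sum_{q\in A}\sum_iz_iK_i(q)-n\int K_z^+d\mu\Big)\le Z.
\]
So some $g$ satisfies $|\sum_{q\in A}K_i(q)-n\int gK_i\,d\mu|\le Z+1$ for all $i$. For arbitrary windows at distance at most $h$, the error is at most $Z+O(\log n)$. By \eqref{eq:param} this is $O(w/\sqrt{C_0})$, which proves (R2). \qed

\section{From bounded functions to colorings}\label{app:color}

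We prove Lemma~\ref{lem:color}. Divide $Y$ into congruent cubes of side $h'\asymp h$, called \emph{tiles}. In each chart we first find weights $\xi(q)\in[-1,1]$ such that
\begin{equation}\label{eq:frac}
\sum_{q\in P\cap B}\xi(q)=k_1\int_Bg+O\big(w/\sqrt{C_0}\big)
\end{equation}
for all windows $B$ centered in the patch. We then round the weights to $\pm1$.

\paragraph*{Weights for nets.}
Let $\xi(q)$ be $k_1$ times the integral of $g$ over the part of the Voronoi cell of $q$ that lies in the chart. These cells have volume $O(1/k)$ in the chart, so $|\xi|\le1$ for $k_1=ck$. Only the $O(w/C_0)$ cells cut by $\partial B$ contribute to the error in \eqref{eq:frac}. Also, every tile contains a sample point, since $kh^d\ge C_0$.

\paragraph*{Weights for random samples.}
With $p$ as in (C1), mark each sample point $q$ in the chart independently with probability $a/(2p(q))$. Let $m=\lfloor akh'^d/8\rfloor$. The expected number of marked points in a tile is $akh'^d/2\ge cC_0\log n$. By Chernoff's bound, with high probability every tile of every chosen chart has at least $2m$ marked points.

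Condition on which sample points are marked and on the tiles containing them. The marked points are then independent and uniform in their tiles. In each tile, group the first $2m$ of them into $m$ pairs. For a pair $\{q,q'\}$, with $\bar g$ the mean of $g$ on the tile, put
\[
\xi(q)=\tfrac13\big(\bar g+g(q)-g(q')\big),\qquad\xi(q')=\tfrac13\big(\bar g+g(q')-g(q)\big).
\]
All other points get weight $0$. By independence, $\E[\xi(q)1_B(q)]=\frac13\E[g(q)1_B(q)]$. So the left side of \eqref{eq:frac} has mean $k_1\int_Bg$, with $k_1=2m/(3h'^d)\asymp k$.

The total weight of a pair is deterministic. Hence only the $O(mh^{1-d})=O(kh)$ pairs in tiles cut by $\partial B$ contribute to the fluctuation. By Hoeffding's inequality, with high probability the error is $O(\sqrt{kh\log n})$ for all members of $\mathcal B$ that lie in the chosen charts. By \eqref{eq:vc} the same bound holds for all windows centered in the patches. Now \eqref{eq:param} gives \eqref{eq:frac}.

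\paragraph*{Rounding.}
We use the theorem of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. Suppose that every restriction of a finite set system to a subset of its points has a $\pm1$ coloring whose sum on each set is at most $H$ in absolute value. Then any weights in $[-1,1]$ can be rounded to $\pm1$ so that the sum on each set changes by at most $2H$.

We bound $H$ as in~\cite{MWW}. Order the sample points of the chart tile by tile, along a path that visits each tile once and moves between adjacent tiles. No tile is empty, so consecutive points are $O(h)$ apart. By (R1) and $w\le kh$, a window separates $O(kh)$ consecutive pairs. The same bound then holds for the induced order on any subset.

Given a subset, match its first point with its second, its third with its fourth, and so on. Give the two points of each pair opposite random signs, and color a leftover point arbitrarily. The chart contains $O(k)$ sample points, on which windows have $k^{O(1)}$ different traces. Hoeffding's inequality and a union bound give $H=O(\sqrt{kh\log k})$, which is $O(w/\sqrt{C_0})$ by \eqref{eq:param}.

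Round the weights in each chart, and color the points outside the charts arbitrarily. Together with \eqref{eq:frac}, the total error is at most $w/2$ when $C_0$ is large. \qed

\end{document}
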